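\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\N}{\mathrm N}
\newcommand{\p}{\mathsf p}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}

\title{Attaining the Exact Minimax Risk over H\"older Balls\\ via Bayesian Expert Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregating Bayesian experts allows online regression to adapt to unknown smoothness. Jun and Ohn (2026) showed that an aggregate of Gaussian process experts has cumulative Kullback--Leibler risk within a factor $O(\log^{1+d}T)$ of the minimax rate over H\"older classes. We replace this factor by $1+o(1)$, measured against the minimax risk itself. Over a H\"older ball of smoothness $\beta$ and radius $L$, we show that this risk is $\{\kappa_{\beta,d}\int p_X^\nu+o(1)\}(L^2T/\varsigma^2)^\nu$. Here $\nu=d/(2\beta+d)$, $p_X$ is the density of the absolutely continuous part of an arbitrary design distribution, and $\kappa_{\beta,d}$ is a limiting channel capacity. One aggregate attains this value without knowing the smoothness, the radius, the design distribution or the horizon, using $T^{1+o(1)}$ operations. Its experts are local mixtures of Gaussian processes. We also prove that the same weight update cannot attain the constant with polynomially many Gaussian process experts, whatever their kernels.
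\end{abstract}

\section{Introduction}

A forecaster that learns a regression function from a stream pays in every round for what it has not yet learned. Under the logarithmic loss, the total payment is the cumulative Kullback--Leibler (KL) risk. A suitable prior keeps this risk small, but which prior is suitable depends on unknown features of the stream.

\citet{jun} address this problem by treating posteriors as experts and weighting them by their annealed losses. Their adaptation theorem (Section 6 of that paper) concerns Gaussian regression on $[0,1]^d$ with a $\beta$-H\"older regression function and an arbitrary design distribution. It bounds the cumulative KL risk of an aggregate of squared-exponential Gaussian process (GP) experts by a multiple of
\begin{equation}\label{eq:source}
T^{\nu}\log^{1+d}T,\qquad \nu:=\frac d{2\beta+d}.
\end{equation}

Other mixtures are known to reach the order $T^\nu$ with an unspecified constant \citep{yangbarron,yang}. The remaining question is whether adaptation costs anything to first order. To our knowledge, even the benchmark for this question was missing. Exact constants for integrated losses are available for classes described by coefficients in an orthonormal basis. A H\"older ball has such a description only up to equivalence of norms, which changes the constant.

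We determine the benchmark and attain it, keeping the model, the risk and the annealed-loss weighting of Jun and Ohn. The idea is to view regression at the finest scale that the data can resolve. There the problem splits into many copies of one white noise experiment. Each expert uses a fixed local prior in all copies, and aggregation finds a good local prior and a good scale.

The paper makes three contributions.
\begin{itemize}
\item We find the first-order asymptotics of the minimax cumulative KL risk over H\"older balls, for every smoothness, dimension and design distribution (Theorem~\ref{thm:minimax}).
\item We construct a single horizon-free aggregate that attains this value, constant included, in nearly linear time (Theorem~\ref{thm:adaptive}).
\item We show that aggregates of polynomially many GP experts exceed the minimax risk by a factor bounded away from one (Theorem~\ref{thm:gp}). No choice of kernels, and no sharper analysis of \eqref{eq:source}, can therefore give the conclusion of Theorem~\ref{thm:adaptive}.
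\end{itemize}

Section~\ref{sec:prelim} fixes the setting and reviews earlier work. Section~\ref{sec:method} describes the procedure, Section~\ref{sec:risk} states the risk bounds, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\cX=[0,1]^d$, with Lebesgue measure $\lambda$ and Euclidean norm $\|\cdot\|$. Let $\cP_m$ be the partition of $\cX$ into $m^d$ equal cubes, with common faces assigned by the half-open convention. For a cube $S$, let $u_S$ be the translation and dilation that maps its closure onto $\cX$. We write $a_T\sim b_T$ if $a_T/b_T\to1$, and $I(\cdot\,;\cdot)$ for mutual information.

For $\beta>0$, put $r=\lceil\beta\rceil-1$ and $\alpha=\beta-r\in(0,1]$. Define
\[
[f]_\beta=\max_{|j|=r}\sup_{x\ne y}\frac{|\partial^jf(x)-\partial^jf(y)|}{\|x-y\|^\alpha},\qquad
\cH(L,B)=\{f\in C^r(\cX):[f]_\beta\le L,\ \|f\|_\infty\le B\}.
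\]

\subsection{Online nonparametric regression}

We observe $Y_t=f(X_t)+\epsilon_t$, where the $X_t\sim P_X$ and the $\epsilon_t\sim\N(0,\varsigma^2)$ are all independent. As in \eqref{eq:source}, $\varsigma$ is known and $P_X$ is any Borel distribution on $\cX$. We write $p_X$ for the density of its absolutely continuous part. A predictor $\p$ issues a density $\p_t(\cdot|X_t,\cD_{t-1})$, where $\cD_{t-1}$ denotes the past data. Its risk and the minimax risk are
\[
R_T(\p,f)=\sum_{t=1}^T\E\,\KL\big(\N(f(X_t),\varsigma^2),\p_t(\cdot|X_t,\cD_{t-1})\big),\qquad
R_T^\star=\inf_\p\sup_{f\in\cH(L,B)}R_T(\p,f).
\]
Predictors in the infimum may depend on $\beta,L,B,P_X$ and $T$.

\subsection{Capacity in white noise}

Let $W_{n,g}$ be the law of the observation $dY=g\,dx+n^{-1/2}dW$ on $\cX$, where $W$ is standard white noise and $n>0$ is real. For a finitely supported prior $\pi$, let $W_{n,\pi}=\sum_g\pi_gW_{n,g}$. The information carried by $\pi$ and the capacity of a class $\cF$ are
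\[
I_n(\pi)=\sum_g\pi_g\KL(W_{n,g},W_{n,\pi}),\qquad V_n(\cF)=\sup_\pi I_n(\pi),
\]
where the supremum is over finitely supported priors on $\cF$. Our reference class is $\cG=\cH(1,b)$ with $b=d^\beta+1$.

\subsection{Further related work}

\paragraph{Adaptive rates}
The bound \eqref{eq:source} builds on \citet{vdv}. For related heat kernel priors, \citet{ckp} showed that a logarithmic loss does occur. \citet{erven} identified the slow change of weights between models as a source of such losses in Bayesian averaging, and removed them by switching. We use their idea for the early rounds. Recent rate results include \citet{lin} and \citet{hou} for kernel methods and \citet{liautaud} for online methods. These works concern the order of the risk.

\paragraph{Exact constants}
For ellipsoids, the constant is due to \citet{pinsker} and its adaptive attainment to \citet{efromovich}. \citet{xu} treat predictive KL risk on ellipsoids. For H\"older balls, the constant is known under the uniform norm loss \citep{korostelev,donoho}. Closest to our results are \citet{dj} and \citet{zhang}, who obtain exact minimaxity and exact adaptation under squared error for Besov bodies in sequence space. Their arguments use the coordinatewise form of those bodies. Theorem~\ref{thm:gp} is analogous to the gap between linear and nonlinear estimation on hyperrectangles \citep{dlm}.

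\paragraph{Techniques}
Competing with all block codes is a principle of universal coding \citep{ziv}. Our lower bound borrows the blow-up method from the calculus of variations \citep{fonseca}. It also uses an averaging over separated scales of the kind familiar from the geometry of H\"older spaces \citep[see][]{kalton}.

\section{Expert aggregation with locally mixed priors}\label{sec:method}

In the construction and in all proofs we divide the responses by $\varsigma$, so that $\varsigma=1$.

\subsection{The experts}

A \emph{dictionary} is a finite list $(h_1,\dots,h_N)$ of polynomials on $\cX$ with rational coefficients. Repetitions are allowed, and we identify the list with the uniform prior on its entries. An expert is specified by a dictionary, a degree $r_0\ge0$, an integer $M\ge1$, and a pair $(m_Q,s_Q)$ for each \emph{block} $Q\in\cP_M$.

The expert divides $Q$ into $m_Q^d$ equal \emph{cells}. Let $\varphi$ be the vector of the $D$ monomials of degree at most $r_0$. The prior is independent across cells, and on a cell $S\subset Q$ it is the law of
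\begin{equation}\label{eq:prior}
(\theta^\top\varphi+s_Qh_i)\circ u_S,\qquad \theta\sim\N(0,I_D),\quad i\sim\mathrm{Unif}\{1,\dots,N\},
\end{equation}
with $\theta$ and $i$ independent. Thus each cell carries a mixture of $N$ finite-rank GPs. Expert $k$ predicts with its exact posterior predictive density $\p_{t,k}$.

\subsection{The aggregation algorithm}

Put $\ell_t=\lceil\log\log(t+2)\rceil$ and
\[
\Gamma_t=\big\{\lceil2^{j2^{-\ell_t}}\rceil:\ j\in\mathbb Z,\ 0\le j\le2^{\ell_t}\log_2t\big\}.
\]
The pool $\cA_t$ consists of the experts that satisfy the following conditions.
\begin{itemize}
\item The numbers $r_0,M,N$ and the degrees of the $h_i$ are at most $\ell_t$.
\item Each coefficient of each $h_i$ has numerator and denominator at most $\ell_t$ in absolute value.
\item For every block, $m_Q\in\Gamma_t$ and $1/s_Q\in\Gamma_t$.
\end{itemize}
The pools increase with $t$.

\begin{algorithm}[h]
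\caption{Annealed-loss aggregation over a growing pool}\label{alg}
\begin{algorithmic}
\State \textbf{Initialize:} $\omega_1$ uniform on $\cA_1$; share rates $\sigma_t=1/t$.
\For{$t=1,2,\dots$}
\State Predict with $\p_t=\sum_{k\in\cA_t}\omega_{t,k}\p_{t,k}$ and observe $Y_t$.
\State Set $\bar\omega_{t,k}\propto\omega_{t,k}\p_{t,k}(Y_t|X_t,\cD_{t-1})$ on $\cA_t$, and $\bar\omega_{t,k}=0$ elsewhere.
\State Set $\omega_{t+1,k}=(1-\sigma_{t+1})\bar\omega_{t,k}+\sigma_{t+1}/|\cA_{t+1}|$ for $k\in\cA_{t+1}$.
\State Compute the posterior given $\cD_t$ of each expert in $\cA_{t+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is the fixed-share rule \citep{herbster} used by Jun and Ohn, with a decreasing share rate \citep{adamskiy} and a growing pool \citep{maillard}. The regret inequality below is standard for such rules.

\begin{proposition}[Cost of aggregation]\label{prop:regret}
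We have $|\cA_t|=t^{o(1)}$, and the first $T$ rounds take $T^{1+o(1)}$ elementary real operations. For $u\le v$ and $k\in\cA_u$,
\[
\sum_{t=u}^v\log\frac{\p_{t,k}(Y_t|X_t,\cD_{t-1})}{\p_t(Y_t|X_t,\cD_{t-1})}\le\log(v|\cA_u|).
\]
\end{proposition}

\section{Risk bounds for Bayesian expert aggregation}\label{sec:risk}

\subsection{The exact minimax risk}

\begin{theorem}[Minimax risk]\label{thm:minimax}
For every $\beta>0$ and $d\ge1$, the limit
\[
\kappa_{\beta,d}:=\lim_{n\to\infty}n^{-\nu}V_n(\cG)
\]
exists and lies in $(0,\infty)$. Let $L,B>0$, with $B\ge d^\beta L$ if $\beta$ is an integer. Then, for every $P_X$,
\[
R_T^\star=\Big\{\kappa_{\beta,d}\int_\cX p_X^\nu\,d\lambda+o(1)\Big\}\Big(\frac{L^2T}{\varsigma^2}\Big)^\nu.
\]
\end{theorem}

By Jensen's inequality, the uniform design is the hardest one. The singular part of the design contributes nothing to first order.

\subsection{Exact adaptation}

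\begin{theorem}[Adaptive attainment of the minimax risk]\label{thm:adaptive}
Let $\p$ be the predictor of Algorithm~\ref{alg}. For all $\beta,L,B>0$ and every $P_X$,
\begin{equation}\label{eq:main}
\sup_{f\in\cH(L,B)}R_T(\p,f)\le\Big\{\kappa_{\beta,d}\int_\cX p_X^\nu\,d\lambda+o(1)\Big\}\Big(\frac{L^2T}{\varsigma^2}\Big)^\nu.
\end{equation}
The left side is also at most $CT^\nu$ for every $T\ge1$, where $C$ depends only on $\beta,d,L,B,\varsigma$. Under the condition of Theorem~\ref{thm:minimax}, if $P_X$ is not purely singular, then
\[
\lim_{T\to\infty}\frac{\sup_{f\in\cH(L,B)}R_T(\p,f)}{R_T^\star}=1.
\]
\end{theorem}

\subsection{A lower bound for Gaussian process experts}

By a GP expert we mean the posterior predictive density under a GP prior with any mean and covariance function and with Gaussian noise of any positive variance.

\begin{theorem}[GP experts miss the constant]\label{thm:gp}
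Let $P_X$ be uniform, let $\beta,L,B$ be as in Theorem~\ref{thm:minimax}, and fix $C_0>0$. For each $T$, let $\p^{(T)}$ apply the weight update of Algorithm~\ref{alg} to a fixed pool of $K\le T^{C_0}$ GP experts, with any initial weights and any deterministic share rates $0\le\sigma_t\le\min\{1,C_0/t\}$. All these choices may depend on $T,\beta,L,B$. Then
\[
\liminf_{T\to\infty}\frac{\sup_{f\in\cH(L,B)}R_T(\p^{(T)},f)}{R_T^\star}>1.
\]
\end{theorem}

This covers the aggregate behind \eqref{eq:source}, which has no share step, and its variant with share rate $1/T$.

\subsection{Discussion}

A cell of side $w$ near $x$ receives about $Tp_X(x)w^d$ observations, and $f$ differs from a polynomial there by about $Lw^\beta$. The cell therefore resembles the white noise experiment with $n=TL^2p_X(x)w^{2\beta+d}$. Keeping $n$ constant across $\cX$ gives about $(TL^2/n)^\nu\int p_X^\nu$ cells. With a good dictionary each costs about $V_n(\cG)\approx\kappa_{\beta,d}n^\nu$, which explains the formula.

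Two obstacles separate this calculation from a proof. First, learning the polynomial costs order $\log T$ per cell. We show that only $O(\log n)$ of this is paid after round $T/n$, and the share step lets coarser experts cover the earlier rounds. Second, functions chosen independently in different cells need not form a H\"older function. We show that they can be joined with arbitrarily small losses in both seminorm and capacity.

Theorem~\ref{thm:gp} comes from the boundedness of the local coefficients of a H\"older function. A Gaussian law with enough entropy to describe them puts most of its mass on vectors with too many large coordinates. The priors \eqref{eq:prior} escape this obstruction because they have exponentially many Gaussian components.

\section{Conclusion}\label{sec:conclusion}

\paragraph{Summary}
In online H\"older regression, ignorance of the smoothness, the radius, the design and the horizon costs nothing to first order. Annealed-loss aggregation achieves this with local mixtures of GPs as experts, and cannot achieve it with polynomially many GP experts.

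\paragraph{Future work}
We have no closed form for $\kappa_{\beta,d}$ and no rate for the $o(1)$ terms. Our pools grow very slowly, so a practical version would need purpose-built dictionaries. For integer $\beta$ and $B<d^\beta L$, the upper bound holds but we have not proved that its constant is optimal. For purely singular designs we show only that the risk is $o(T^\nu)$.

\appendix

\section{Proof for Section~\ref{sec:method}}

\begin{proof}[Proof of Proposition~\ref{prop:regret}]
Since $\log|\Gamma_t|=O(\ell_t)$, counting specifications gives $\log|\cA_t|=O(\ell_t^{d+2})=o(\log t)$. An observation affects one cell of each expert, where it updates $N$ Bayesian linear regressions of dimension $D$ and their weights. This takes a number of operations polynomial in $\ell_T$. Cells are created when first visited, and a new expert reads the stored past once. The total is $T^{1+o(1)}$.

Next, $\omega_{u,k}\ge1/(u|\cA_u|)$ and $\omega_{t+1,k}\ge\frac t{t+1}\bar\omega_{t,k}$. With densities evaluated at the data, $\bar\omega_{t,k}=\omega_{t,k}\p_{t,k}/\p_t$. Hence $1\ge\bar\omega_{v,k}\ge(v|\cA_u|)^{-1}\prod_{t=u}^v\p_{t,k}/\p_t$.
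\end{proof}

\section{Proofs for Section~\ref{sec:risk}}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] If $[f]_\beta\le L$, then on a cube of side $w$, $f$ is within $d^\beta Lw^\beta$ of its Taylor polynomial of degree $r$ at a vertex.
\item[(F2)] $\cH(L,B)$ is compact in $C^r$. Hence, among functions with bounded seminorm, uniform convergence implies $C^r$ convergence. For $\varepsilon\le1$, $\cH(L,B)$ has a uniform $\varepsilon$-net of log-cardinality $O(\varepsilon^{-d/\beta})$ \citep{kt}.
\item[(F3)] If $Y',Y''$ are independent given $f$, then $I(f;Y',Y'')\le I(f;Y')+I(f;Y'')$. If $\iota$ is a function of $f$ with $k$ values, then $I(f;Y)\le\log k+I(f;Y|\iota)$.
\item[(F4)] A signal within distance $\rho$ of a fixed point, observed in standard Gaussian noise, carries information at most $\rho^2/2$. In dimension at most $N$ it carries at most $\frac N2\log(1+\rho^2/N)$.
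\end{enumerate}

Write $X=X_{1:T}$ and $Y=Y_{1:T}$. Given $X$, a predictor defines the joint density $\prod_t\p_t$ of $Y$. If $f$ has prior $\Pi$ and $P_\Pi^X$ is the resulting law of $Y$ given $X$, the chain rule gives
\begin{equation}\label{eq:bayes}
\int R_T(\p,f)\,d\Pi(f)=I(f;Y|X)+\E\,\KL\Big(P_\Pi^X,\prod_t\p_t\Big).
\end{equation}

Let $\underline\kappa$ and $\overline\kappa$ be the lower and upper limits of $n^{-\nu}V_n(\cG)$. Facts (F2)--(F4), with $\varepsilon=n^{-\beta/(2\beta+d)}$, give $\overline\kappa<\infty$. For a sufficiently small nonzero $\psi\in C_c^\infty((0,1)^d)$, all functions $\sum_{S\in\cP_m}\pm m^{-\beta}\psi\circ u_S$ lie in $\cG$. With independent uniform signs and $n=m^{2\beta+d}$, each of the $m^d=n^\nu$ cubes carries the same positive information, independent of $m$. Thus $\overline\kappa>0$.

We prove the upper bound with $\underline\kappa$ and the lower bound with $\overline\kappa$. The existence of the limit then follows.

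\subsection{Supporting lemmas}

\subsubsection{From regression to white noise}

Let $\pi$ have atoms $h_1,\dots,h_N$ with weights $\pi_i$. For a positive semidefinite matrix $\Sigma$, define
\[
J_\pi(\Sigma)=-\E\log\sum_i\pi_i\exp(Z_i-\Sigma_{ii}/2),\qquad Z\sim\N(0,\Sigma).
\]
In any Gaussian shift experiment, this is the KL divergence from the law with mean $g$ to the $\pi$-mixture, when $\Sigma$ is the Gram matrix of the vectors $h_i-g$. In particular, $J_\pi\ge0$.

The log-sum-exp function is $1$-Lipschitz in the maximum norm, and $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\rm op}^2\le\|\Sigma-\Sigma'\|_{\rm op}$. Coupling through one standard normal vector therefore gives
\begin{equation}\label{eq:modulus}
|J_\pi(\Sigma)-J_\pi(\Sigma')|\le\sqrt{Nx}+x/2\le1+Nx,\qquad x=\|\Sigma-\Sigma'\|_{\rm op}.
\end{equation}

For a cell $S$ with amplitude $s$ and a function $g$ on $\cX$, put $J_{\pi,S}(g)=\E J_\pi(\widehat\Sigma)$, where
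\[
\widehat\Sigma_{ij}=s^2\sum_{t\le T:\,X_t\in S}\{(h_i-g)(h_j-g)\}(u_SX_t).
\]

\begin{lemma}\label{lem:transfer}
Fix $L,n>0$, an integer $M$, and a finitely supported prior $\pi$ with continuous atoms. For each block with $p_Q:=M^dP_X(Q)>0$, suppose that, as $T\to\infty$,
\begin{equation}\label{eq:match}
Mm_Q\sim(TL^2p_Q/n)^{1/(2\beta+d)},\qquad s_Q\sim L(Mm_Q)^{-\beta}.
\end{equation}
Then these blocks contain $(a_M+o(1))(TL^2/n)^\nu$ cells. Summing over those cells, uniformly over continuous $g_S$ with $\|g_S\|_\infty\le b$,
\[
\sum_S\big|J_{\pi,S}(g_S)-\KL(W_{n,g_S},W_{n,\pi})\big|\le\{a_M+C_\pi ne_M+o(1)\}(TL^2/n)^\nu.
\]
Here $C_\pi$ depends only on $\pi$ and $b$, and $a_M,e_M$ depend only on $M,P_X,\nu$. As $M\to\infty$ along powers of two, $a_M\to\int p_X^\nu$ and $e_M\to0$.
\end{lemma}

\begin{proof}
Let $\tau_Q=|P_X/P_X(Q)-\lambda/\lambda(Q)|(Q)\le2$, where $|\cdot|$ denotes the variation measure. Set $\tau_Q=0$ if $p_Q=0$. Define
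\[
a_M=M^{-d}\sum_Qp_Q^\nu,\qquad e_M=M^{-d}\sum_Qp_Q^\nu\tau_Q.
\]
By \eqref{eq:match}, $m_Q^d\sim M^{-d}p_Q^\nu(TL^2/n)^\nu$, which gives the number of cells. Also $Ts_Q^2P_X(Q)\sim nm_Q^d$.

The white noise Gram matrix is $\Sigma_{ij}=n\int(h_i-g_S)(h_j-g_S)\,d\lambda$. Bound the bias and the standard deviation of each entry of $\widehat\Sigma-\Sigma$, and apply \eqref{eq:modulus}. For $S\subset Q$, the summand in the lemma is at most
\[
1+C_\pi\Big\{\big|Ts_Q^2P_X-nm_Q^d\lambda/\lambda(Q)\big|(S)+s_Q^2\sqrt{TP_X(S)}\Big\}.
\]
Over $S\subset Q$, the first term in braces sums to $m_Q^d(n\tau_Q+o(1))$. By Cauchy--Schwarz, the second sums to at most $s_Q^2(Tm_Q^dP_X(Q))^{1/2}=O(s_Qm_Q^d)=o(m_Q^d)$. Summing over the blocks proves the inequality.

Let $Q(x)$ be the block containing $x$. By the Lebesgue differentiation theorem for measures, $M^d|P_X-p_X(x)\lambda|(Q(x))\to0$ for almost every $x$. So $p_{Q(x)}\to p_X(x)$ almost everywhere, and $\tau_{Q(x)}\to0$ almost everywhere on $\{p_X>0\}$. The functions $p_{Q(x)}^\nu$ are uniformly integrable because $\int p_{Q(x)}dx=1$ and $\nu<1$. Both limits follow.
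\end{proof}

\begin{lemma}\label{lem:dictionary}
For every $n>0$ there is a dictionary $\pi$ with $\sup_{g\in\cG}\KL(W_{n,g},W_{n,\pi})\le V_n(\cG)+3$.
\end{lemma}

\begin{proof}
Take a finite uniform $(2nb)^{-1}$-net inside $\cG$. The redundancy--capacity theorem for a finite family \citep{haussler} gives a prior $\pi$ on the net such that $\KL(W_{n,g},W_{n,\pi})$ is at most the capacity of the net for each $g$ in the net. This capacity is at most $V_n(\cG)$. For any $g$,
\[
\KL(W_{n,g},W_{n,\pi})=-\E\log\sum_i\pi_i\exp\Big(\sqrt n\int h_i\,dW-\frac n2\int(h_i-g)^2\Big),
\]
which is $2nb$-Lipschitz on $\cG$ in the uniform norm. So the bound extends to $\cG$ at a cost of $1$.

If there are $N$ atoms, list $h_i$ exactly $\lceil N\pi_i\rceil$ times. Each weight is then at least half its former value, which costs at most $\log2$. Finally, replace the entries by sufficiently close rational polynomials. By the first inequality in \eqref{eq:modulus}, this costs at most $1$, uniformly on $\cG$.
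\end{proof}

\subsubsection{The risk of one expert in late rounds}

The upper bound in the next proof is that of \citet{kakade}, and the exchangeability step follows \citet{rosasco}.

\begin{lemma}\label{lem:late}
Consider an expert with dictionary $\pi$, and a cell $S$ with amplitude $s$ on which $f=(\theta^\top\varphi+sg)\circ u_S$. For $1\le T_0<T$, the expert's risk from the rounds $T_0<t\le T$ with $X_t\in S$ is at most
\[
J_{\pi,S}(g)+\tfrac12\big\{\|\theta\|^2+D+D(D+1)\log(T/T_0)\big\}.
\]
\end{lemma}

\begin{proof}
Condition on $X$. Suppose that $k$ of the first $t$ points lie in $S$. Let $\Phi$ be the matrix of their feature vectors $\varphi(u_SX_i)$, let $\mathbf h_i$ be the vector of values of $h_i\circ u_S$ at these points, and let $G_t=I+\Phi^\top\Phi$. Integrating out the Gaussian coefficients, the expert's marginal density for the $k$ responses is
\[
\frac{(2\pi)^{-k/2}}{\sqrt{\det G_t}}\,\frac1N\sum_{i=1}^N\exp\Big(-\frac12\min_\vartheta\big\{\|y-s\mathbf h_i-\Phi\vartheta\|^2+\|\vartheta\|^2\big\}\Big).
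\]
Let $K_t$ be the KL divergence from their true law to this density. The prior is independent across cells, so the risk in question equals $\E(K_T-K_{T_0})$.

Taking $\vartheta=\theta$ gives
\begin{equation}\label{eq:kn}
K_T\le\tfrac12\log\det G_T+\tfrac12\|\theta\|^2+J_\pi(\widehat\Sigma).
\end{equation}
In the other direction, the minimum is at least $\|P^\perp(y-s\mathbf h_i)\|^2$, where $P^\perp$ projects onto the orthogonal complement of the range of $\Phi$. If $\Sigma^\perp$ is the Gram matrix of the projected mean differences, this gives
\[
K_{T_0}\ge\tfrac12\log\det G_{T_0}-\tfrac12\operatorname{rank}\Phi+J_\pi(\Sigma^\perp)\ge\tfrac12\log\det G_{T_0}-D/2.
\]

It remains to compare the determinants. Put $z_t=\varphi(u_SX_t)$ if $X_t\in S$, and $z_t=0$ otherwise. Then $\det G_t/\det G_{t-1}=1+v_t$, where $v_t=z_t^\top G_{t-1}^{-1}z_t\le D$. By the Sherman--Morrison formula and exchangeability,
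\[
\E\frac{v_t}{1+v_t}=\E\,z_t^\top G_t^{-1}z_t=\frac1t\E\operatorname{tr}\{G_t^{-1}(G_t-I)\}\le\frac Dt.
\]
Hence $\E\log(1+v_t)\le D(D+1)/t$. Sum over $T_0<t\le T$.
\end{proof}

\subsubsection{Small perturbations with full capacity}

\begin{lemma}\label{lem:seed}
There is a function $F$ with $[F]_\beta\le1$ such that, for every $\delta>0$,
\[
\cF_\delta:=\{g\in C^r(\cX):[F+g]_\beta\le1+\delta,\ \|g\|_\infty\le\delta\}
\quad\text{satisfies}\quad\limsup_{n\to\infty}n^{-\nu}V_n(\cF_\delta)\ge\overline\kappa.
\]
If $\beta$ is not an integer, then $F=0$. Otherwise $F$ is a homogeneous polynomial of degree $\beta$, possibly zero, and $\|F\|_\infty\le d^\beta$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Localization.}
Capacity is invariant under adding a fixed function, and $V_n(c\cF)=V_{c^2n}(\cF)$. By (F3), the capacity of a union of $k$ classes exceeds the largest of their capacities by at most $\log k$. By (F1), any ball $\cH(1,B')$ is covered by finitely many translates of $\cG$ by polynomials of degree at most $r$. Therefore
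\begin{equation}\label{eq:anyball}
\limsup_n n^{-\nu}V_n(\cH(L',B'))\le L'^{\,2\nu}\,\overline\kappa\qquad\text{for all }L',B'>0.
\end{equation}

Let $U(f_0,\varepsilon)=\{f:[f]_\beta\le1,\ \|f-f_0\|_\infty<\varepsilon\}$. Call $f_0$ \emph{full} if $[f_0]_\beta\le1$ and $\limsup_n n^{-\nu}V_n(U(f_0,\varepsilon))=\overline\kappa$ for all $\varepsilon>0$. A full function exists. Otherwise compactness would cover $\cG$ by finitely many neighborhoods whose upper limits are below $\overline\kappa$, a contradiction. Fix a full $f_0$.

\textbf{Step 2: Noninteger smoothness.}
For $z=(j,x,y)$ with $|j|=r$ and $x\ne y$, write $|z|=\|x-y\|$ and $\Delta f(z)=\{\partial^jf(x)-\partial^jf(y)\}/|z|^\alpha$. The function $f_0$ is a $C^r$ limit of smooth functions with seminorm at most one: compose it with a slight contraction toward the center of $\cX$, and mollify. Since $\alpha<1$, every smooth $v$ has $\Delta v(z)\to0$ uniformly as $|z|\to0$.

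Given $k\ge2$, we can therefore choose successively smooth $v_1,\dots,v_k$ and radii $1=\rho_0>\rho_1>\dots>\rho_k>0$ with $[v_i]_\beta\le1$, $\|v_i-f_0\|_\infty\le1/k$, and
\[
|\Delta(v_i-f_0)(z)|\le1/k\ \text{ if }|z|\ge\rho_{i-1},\qquad|\Delta v_i(z)|\le1/k\ \text{ if }|z|\le\rho_i.
\]
By (F2) there is $\varepsilon\le1/k$ such that $|\Delta(f-f_0)(z)|\le1/k$ whenever $f\in U(f_0,\varepsilon)$ and $|z|\ge\rho_k$.

Fix such an $f$ and any $z$. Then $|\Delta(f-v_i)(z)|$ is at most $2/k$ if $|z|\ge\rho_{i-1}$, and at most $1+1/k$ if $|z|\le\rho_i$. At most one index $i$ falls under neither case, and for it the bound is $2$. The average $v=k^{-1}\sum_iv_i$ thus satisfies $[f-v]_\beta\le1+2/k$ and $\|f-v\|_\infty\le2/k$. For $k\ge2/\delta$ we obtain $U(f_0,\varepsilon)-v\subset\cF_\delta$ with $F=0$, which proves the claim.

\textbf{Step 3: Integer smoothness.}
For $S\in\cP_m$, put $Z_Sf=m^\beta f\circ u_S^{-1}$. This does not increase the seminorm. Observing $f$ on $S$ at precision $n$ is equivalent to observing $Z_Sf$ on $\cX$ at precision $n'=n/m^{2\beta+d}$. By (F3),
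\[
n^{-\nu}V_n(U(f_0,\varepsilon m^{-\beta}))\le m^{-d}\sum_{S\in\cP_m}n'^{-\nu}V_{n'}(U(Z_Sf_0,\varepsilon)).
\]
The left side has upper limit $\overline\kappa$. By \eqref{eq:anyball}, each term of the average has upper limit at most $\overline\kappa$. Hence every $Z_Sf_0$ is full.

The derivatives of $f_0$ of order $r$ are Lipschitz. By Rademacher's theorem they are all differentiable at some interior point $x_0$. There $f_0$ has a Taylor expansion of degree $\beta$ with remainder $o(\|x-x_0\|^\beta)$. Let $F$ be its homogeneous part of degree $\beta$. As $S\ni x_0$ shrinks, $Z_Sf_0$ minus a suitable polynomial of degree at most $r$ converges uniformly to $F$. Fullness is preserved by subtracting such polynomials and by uniform limits, so $F$ is full. Now $U(F,\delta)-F\subset\cF_\delta$, and (F1) at the origin gives $\|F\|_\infty\le d^\beta$.
\end{proof}

\begin{lemma}\label{lem:glue}
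Fix $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$. Partition $\cX$ into finitely many axis-parallel cubes $S$ of sides $w_S$, choose $g_S\in\cF_\delta$, and put
\[
f=F+\sum_Sw_S^\beta(\chi g_S)\circ u_S,
\]
where each term vanishes outside its cube. Then $\|f\|_\infty\le\|F\|_\infty+\delta$. Moreover $[f]_\beta\le1+o(1)$ as $\delta\to0$, uniformly over the partition and the $g_S$.
\end{lemma}

\begin{proof}
The first bound is immediate, and $f\in C^r$. By (F2), the $C^r$ norm of $g\in\cF_\delta$ is $o(1)$, uniformly. With $\Delta$ as above, the product rule gives, uniformly in $z=(j,x,y)$,
\[
\Delta(F+\chi g)(z)=\chi(x)\Delta(F+g)(z)+(1-\chi(x))\Delta F(z)+o(1).
\]
Hence $[F+\chi g]_\beta\le1+o(1)$. Since $w_S^{-\beta}F\circ u_S^{-1}-F$ is a polynomial of degree at most $r$, the same bound holds for $f$ on each closed cube.

If $\alpha=1$, the global bound follows by dividing a segment at the boundaries of the cubes. If $\alpha<1$, then $F=0$. Because $\chi$ has compact support, $|\partial^jf(x)|\le o(1)\operatorname{dist}(x,\partial S)^\alpha$ for $x\in S$ and $|j|=r$. Thus $\Delta f(z)=o(1)$ when $x$ and $y$ lie in different cubes.
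\end{proof}

\subsubsection{Distance from Gaussian mixtures}

\begin{lemma}\label{lem:gauss}
Given $A,c_0>0$ and $a\in(0,1)$, there is $c>0$ such that the following holds for all large $N$. Let $U=\mu+Z$, where $\mu\in[-A,A]^N$ is random, $Z\sim\N(0,I_N)$ is independent of $\mu$, and $I(\mu;U)\ge4c_0N$. Let $\bar q=\sum_kw_kq_k$ be a mixture of Gaussian densities with $\log\sum_kw_k^a\le cN$. Then the density $p_U$ of $U$ satisfies $\KL(p_U,\bar q)\ge cN$.
\end{lemma}

\begin{proof}
Put $H=\frac12\log(2\pi e)$, $A'=(A+2)^2$, $\Lambda=4A'/c_0$ and $v=1+c_0/4$. Since $v>1$, we can fix $R$ so large that
\[
\frac{c_0}{4\Lambda}\E(\sqrt v|Z_1|-R)_+^2\ge9\zeta,\qquad\text{where }\zeta:=\E(|Z_1|+A-R)_+^2>0.
\]
Let $\rho(y)$ be the distance from $y$ to $[-R,R]^N$, and define
\[
\cK=\{y:\|y\|^2\le A'N,\ \rho(y)^2\le2\zeta N\}.
\]
This set is symmetric and convex. By the law of large numbers for $Z$, $\Pr(U\in\cK)\to1$ uniformly in the law of $\mu$.

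\textbf{Step 1: One Gaussian.}
We claim that there is $c_1>0$ such that, for large $N$, every Gaussian density $q$ gives mass at most $e^{-c_1N}$ to $\cK\cap\{q\le e^{-(H+c_0)N}\}$.

Let $\Sigma$ be the covariance of $q$, with eigenvalues $\xi_i$. Under $q$, the variable $-2\log q$ is distributed as $N\log(2\pi)+\log\det\Sigma+\chi_N^2$. If $\log\det\Sigma\le c_0N$, the event requires $\chi_N^2\ge(1+c_0)N$, and the claim follows.

Suppose that $\log\det\Sigma>c_0N$. By the inequality of \citet{anderson}, the Gaussian mass of a symmetric convex set does not decrease when the mean is set to zero or the covariance is reduced in the semidefinite order. So assume that the mean is zero. If $\sum_i(\log(\xi_i/\Lambda))_+\ge c_0N/2$, then
\[
\int_\cK q\le e^{A'N/(2\Lambda)}\int e^{-\|y\|^2/(2\Lambda)}q(y)\,dy=e^{c_0N/8}\prod_i(1+\xi_i/\Lambda)^{-1/2}\le e^{-c_0N/8}.
\]
Otherwise replace $\Sigma$ by the matrix $\Sigma'$ with eigenvalues $\min\{\xi_i,\Lambda\}$ and the same eigenvectors. Then $\operatorname{tr}\Sigma'\ge N+\log\det\Sigma'\ge(1+c_0/2)N$. The diagonal entries of $\Sigma'$ are at most $\Lambda$, so at least $c_0N/(4\Lambda)$ of them exceed $v$. Hence $\E\rho^2\ge9\zeta N$ under $\N(0,\Sigma')$.

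The function $\rho$ is $1$-Lipschitz. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\rho\le\Lambda$, so $\E\rho\ge\sqrt{8\zeta N}$ for large $N$. Gaussian concentration now bounds the mass of $\cK$ by $e^{-\zeta N/\Lambda}$. This proves the claim.

\textbf{Step 2: The mixture.}
We have $\E[-\log p_U(U)]=HN+I(\mu;U)\ge(H+4c_0)N$, and
\[
0\le-\log p_U(U)\le\tfrac N2\log(2\pi)+\tfrac12(\|Z\|+2A\sqrt N)^2.
\]
The second moment is thus $O(N^2)$. By Cauchy--Schwarz, $p_U(U)\le e^{-(H+3c_0)N}$ with probability at least some $c_2>0$. By Markov's inequality, $\bar q(U)>e^{c_0N}p_U(U)$ has probability at most $e^{-c_0N}$. Hence the set $\cK'=\cK\cap\{\bar q\le e^{-(H+2c_0)N}\}$ satisfies $\Pr(U\in\cK')\ge c_2/2$ for large $N$.

On $\cK'$, each component with $w_k\ge e^{-c_0N}$ has $q_k\le e^{-(H+c_0)N}$, so Step 1 applies to it. The other components have total weight at most $e^{-(1-a)c_0N}\sum_kw_k^a$. If $c\le(1-a)c_0/2$, then
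\[
\int_{\cK'}\bar q\le e^{-c_1N}+e^{-(1-a)c_0N/2}.
\]
By data processing, $\KL(p_U,\bar q)\ge-(c_2/2)\log\int_{\cK'}\bar q-\log2$. This is at least $cN$ for small $c$ and large $N$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:minimax} and~\ref{thm:adaptive}}

\begin{proof}
Below, $C$ denotes constants depending only on $\beta,d,L,B$. Let $f\in\cH(L,B)$ and $r_0=r$. On a cell $S$ of side $w$, write the Taylor polynomial of (F1) as $(\theta^\top\varphi)\circ u_S$. It is bounded on $S$ by $B+d^\beta L$, so $\|\theta\|\le C$ by equivalence of norms. If $s\ge Lw^\beta$, then $f=(\theta^\top\varphi+sg)\circ u_S$ on $S$ with $g\in\cG$.

\textbf{Step 1: The order of the risk.}
Let $t_0$ be the first time with $\ell_{t_0}\ge r$. For $t_0\le t<t'\le2t$, consider the expert with dictionary $(0)$, $r_0=r$, $M=1$ and $s=1$, whose mesh $m$ is the largest power of two not exceeding $t^{1/(2\beta+d)}$. It belongs to $\cA_t$. For this dictionary $J_\pi(\Sigma)=\Sigma/2$. By (F1) and Lemma~\ref{lem:late}, the expert's risk on $(t,t']$ is at most
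\[
C(tm^{-2\beta}+m^d)\le Ct^\nu.
\]
By Proposition~\ref{prop:regret}, a bound of the same form holds for the aggregate.

On $[1,t_0]$, compare instead with the expert in $\cA_1$ that has dictionary $(0)$ and $r_0=0$. Its risk there is at most $C$, by \eqref{eq:kn} with $\theta=0$. Summing over dyadic periods gives $R_T(\p,f)\le CT^\nu$ for all $T$.

\textbf{Step 2: The sharp upper bound.}
Fix $n\ge2$, a dictionary $\pi$ from Lemma~\ref{lem:dictionary}, and a power of two $M$. Put $T_0=\lceil T/n\rceil$.

Any sequence that tends to infinity and is $o(T)$ can be approximated from below, within a factor $1+o(1)$, by elements of $\Gamma_{T_0}$. The values of $m_Q$ and $1/s_Q$ required by \eqref{eq:match} are of this kind. For large $T$, the pool $\cA_{T_0}$ therefore contains an expert with dictionary $\pi$ and degree $r$ that satisfies \eqref{eq:match} and $s_Q\ge L(Mm_Q)^{-\beta}$ whenever $p_Q>0$. The other blocks almost surely receive no data.

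Use Step 1 on $[1,T_0]$. On $(T_0,T]$, compare with this expert through Proposition~\ref{prop:regret}, and apply Lemmas~\ref{lem:late}, \ref{lem:transfer} and~\ref{lem:dictionary}. All bounds are uniform in $f$, and they give
\[
\limsup_{T\to\infty}\frac{\sup_fR_T(\p,f)}{(TL^2)^\nu}\le n^{-\nu}\big\{C+a_M\big(V_n(\cG)+C\log n\big)+C_\pi ne_M\big\}.
\]
Let $M\to\infty$, and then let $n\to\infty$ along a sequence attaining $\underline\kappa$. We obtain
\begin{equation}\label{eq:upper}
\limsup_{T\to\infty}\frac{\sup_fR_T(\p,f)}{(TL^2)^\nu}\le\underline\kappa\int p_X^\nu.
\end{equation}

\textbf{Step 3: The lower bound.}
Assume the condition of Theorem~\ref{thm:minimax}. Fix $L'\in(0,L)$, an integer $k\ge3$, and a cutoff $\chi$ as in Lemma~\ref{lem:glue} that equals one on $[1/k,1-1/k]^d$. Choose $\delta\le1$ so small that $L'f\in\cH(L,B)$ for every $f$ in that lemma. This is possible because either $F=0$ or $L'\|F\|_\infty<Ld^\beta\le B$.

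By Lemma~\ref{lem:seed}, along a sequence $n\to\infty$ there are finitely supported priors on $\cF_\delta$ with information at least $(\overline\kappa-o(1))n^\nu$. Let $\pi_n$ be their images under $g\mapsto\chi g$. The cutoff changes nothing outside the at most $2dk^{d-1}$ boundary cubes of $\cP_k$. By (F3), the information lost is at most the sum of the information carried by these cubes.

Functions in $\cF_\delta$ have seminorm at most $3$. By rescaling and \eqref{eq:anyball}, each boundary cube carries at most $(9\overline\kappa+o(1))k^{-d}n^\nu$. Thus
\begin{equation}\label{eq:cut}
I_n(\pi_n)\ge\{\overline\kappa(1-18d/k)-o(1)\}n^\nu.
\end{equation}

Fix $n$ and $M$. Choose $m_Q$ as in \eqref{eq:match} with $L'$ in place of $L$, and let $s_Q=L'(Mm_Q)^{-\beta}$. Draw $h_S\sim\pi_n$ independently for the cells in blocks of positive mass, and set
\[
f=L'F+\sum_Q\sum_{S\subset Q}s_Q\,h_S\circ u_S.
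\]
This prior is supported on $\cH(L,B)$, by Lemma~\ref{lem:glue} and because $0\in\cF_\delta$. Given $X$, the cells are independent experiments. By Lemma~\ref{lem:transfer},
\[
I(f;Y|X)=\sum_S\E_{h\sim\pi_n}J_{\pi_n,S}(h)\ge\big\{a_M(I_n(\pi_n)-1)-C_{\pi_n}ne_M-o(1)\big\}(TL'^2/n)^\nu.
\]
By \eqref{eq:bayes}, this is a lower bound for $R_T^\star$. Let $T$, $M$, $n$ and $k$ tend to infinity in this order, using \eqref{eq:cut}, and then let $L'\uparrow L$. This gives
\begin{equation}\label{eq:lower}
\liminf_{T\to\infty}\frac{R_T^\star}{(TL^2)^\nu}\ge\overline\kappa\int p_X^\nu.
\end{equation}

\textbf{Step 4: Conclusion.}
For the uniform design and the ball $\cG$, \eqref{eq:upper} and \eqref{eq:lower} imply $\overline\kappa\le\underline\kappa$. So $\kappa_{\beta,d}$ exists, and we have already shown that it is positive and finite. Both theorems now follow from \eqref{eq:upper}, \eqref{eq:lower} and Step 1.
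\end{proof}

\subsection{Proof of Theorem~\ref{thm:gp}}

\begin{proof}
\textbf{Step 1: The aggregate is a Gaussian mixture.}
Unrolling the weight update gives
\[
\prod_{t=1}^T\p_t^{(T)}=\sum_{\mathbf k}w_{\mathbf k}\prod_{t=1}^T\p_{t,k_t},\qquad
w_{\mathbf k}=\omega_{1,k_1}\prod_{t=2}^T\Big\{(1-\sigma_t)\mathbf 1(k_t=k_{t-1})+\frac{\sigma_t}K\Big\},
\]
where $\mathbf k$ ranges over sequences of experts. Given $X$, each factor $\p_{t,k_t}$ is Gaussian, with a mean affine in the past responses and a positive variance that does not depend on them. Each product is therefore a Gaussian density on $\R^T$. For a fixed $a<1$ sufficiently close to one,
\[
\log\sum_{\mathbf k}w_{\mathbf k}^a\le\log K+\sum_{t=2}^TK^{1-a}\sigma_t^a=O\big(T^{(C_0+1)(1-a)}\big)=o(T^\nu).
\]

\textbf{Step 2: Reduction to bounded coordinates.}
A diagonal choice in Step 3 of the preceding proof gives finitely supported priors $\Pi_T$ on $\cH(L,B)$ with $I(f;Y|X)\sim R_T^\star$. By \eqref{eq:bayes}, it suffices to show that $\E\,\KL(P_{\Pi_T}^X,\prod_t\p_t^{(T)})$ is at least a positive multiple of $T^\nu$.

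For an integer $k\ge2$, put $m_1=\lceil T^{1/(2\beta+d)}/k\rceil$ and $m_2=k^2m_1$. Let $E_i\subset\R^T$ consist of the values at the design points of piecewise polynomials of degree at most $r$ on $\cP_{m_i}$. Then $\R^T$ is the orthogonal sum of $E_1$, $E:=E_2\cap E_1^\perp$ and $E_2^\perp$. For each fixed design and large $T$, the following bounds hold with $C$ independent of $k$.
\begin{itemize}
\item By (F1) and (F4), the projection of $Y$ on $E_2^\perp$ carries information at most $CTm_2^{-2\beta}\le Ck^{-2\beta}T^\nu$.
\item By (F2)--(F4) with an $m_1^{-\beta}$-net, the projection on $E_1$ carries at most
\[
Cm_1^d\{1+\log(1+Tm_1^{-2\beta-d})\}\le Ck^{-d}(\log k)T^\nu.
\]
\item By (F2)--(F4) with a $T^{-\beta/(2\beta+d)}$-net, $Y$ carries at most $CT^\nu$.
\end{itemize}
Fix $k$ large. By (F3), the expected information in the projection on $E$ is at least $R_T^\star/2$. By the third bound, this information is at least $c'T^\nu$ on a set of designs of probability at least $c'$, for some $c'>0$. By Chernoff's bound, with probability tending to one every cube of $\cP_{m_1}$ contains at most $2T/m_1^d$ design points. Fix a design with both properties.

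The space $E$ is an orthogonal sum over the cubes of $\cP_{m_1}$. Choose an orthonormal basis in which each vector is supported in one cube, and let $U=\mu+Z$ be the coordinates of $Y$. Each basis vector annihilates polynomials of degree at most $r$ on its cube. Hence (F1) gives
\[
|\mu_i|\le(2T/m_1^d)^{1/2}d^\beta Lm_1^{-\beta}\le A
\]
for a constant $A$. The dimension $N$ of $E$ is $O(T^\nu)$, and $c'T^\nu\le I(\mu;U)\le NA^2/2$. Thus $N\asymp T^\nu$ and $I(\mu;U)\ge4c_0N$ for a constant $c_0>0$.

Under the aggregate, $U$ has a Gaussian mixture density with the weights $w_{\mathbf k}$ of Step 1. Lemma~\ref{lem:gauss} and data processing give $\KL(P_{\Pi_T}^X,\prod_t\p_t^{(T)})\ge cN$ for this design. Such designs have probability at least $c'/2$ for large $T$, and the divergence is nonnegative for all others. This proves the theorem.
\end{proof}

\end{document}
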